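# Omniscience Is Worth a Constant Factor: Robust Tests Between Random Graphs with Independent Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two adversaries that corrupt vertices of a random graph. Both know the distribution of the graph. The omniscient adversary also sees its realization, and the oblivious adversary does not. For testing between any two distributions with independent edges, we prove that the two are equivalent up to a universal constant $C$. For all integers $k,L\ge1$, either a polynomial-time test has error at most $e^{-L}$ against every omniscient corruption of $k$ vertices, or oblivious corruptions of $Ck$ vertices force error at least $e^{-CL}/2$ on every test. The graph has the same size in both cases, and nothing is assumed about density, homogeneity or expansion.

The test is a network version of Huber's clipped likelihood ratio test, in which the sum of the edge scores is replaced by the value of a regularized zero-sum game. Without the running time bound, the equivalence extends to hypergraphs of bounded rank. It also extends to estimation in any family of independent-edge models, at a confidence level set by the entropy of the family. It fails for graphs with hidden vertex labels.

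## 1. Introduction

A corrupted vertex controls every edge that touches it, so it changes the neighborhoods of honest vertices as well as its own. For this reason, the usual tools of robust statistics do not apply directly to networks. Lee, Chemmala and Chakravarthy [1] study several strengths of adversary for the Erdős–Rényi model. They analyze an estimator against an oblivious adversary and leave guarantees against omniscient adversaries to future work. This paper addresses the general question behind theirs: how much does an adversary gain by seeing the graph?

### 1.1. Problem Setup

Let $V$ be a set of $n$ vertices and $E$ a set of pairs of vertices. We also allow hypergraphs, in which $E$ consists of nonempty sets of at most $r$ vertices. For graphs, $r=2$.

**Definition 1.1.** *A network model is a product distribution $P=\bigotimes_{e\in E}P_e$ of observations $X=(X_e)_{e\in E}$, each taking values in a finite alphabet.*

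Binary alphabets give all inhomogeneous random graphs. Larger alphabets allow weights, directions and repeated interactions.

An adversary knows the model and may be randomized. It chooses a set $B\subseteq V$ with $|B|\le k$ and outputs $Y$, where $Y_e=X_e$ whenever $e\cap B=\emptyset$. We write $\varepsilon=k/n$.

*$k$-omniscient adversary*: The set $B$ and the new values may depend on $X$.

*$k$-oblivious adversary*: The set $B$ and all values on edges meeting $B$ are independent of $X$.

A test between $P$ and $Q$ sees $Y$ and names one of the two models. Its *error* is the probability of a wrong answer, maximized over both models and all adversaries of the given type. The *overlap* of two distributions is one minus their total variation distance.

**Definition 1.2.** *Two models are $(k,L)$-confusable if there are $k$-oblivious adversaries, one for each model, whose outputs have overlap at least $e^{-L}$.*

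For such a pair, every test has error at least $e^{-L}/2$ against $k$-oblivious adversaries. Running times refer to models given by tables of rational probabilities.

### 1.2. Related Work

Acharya, Jain, Kamath, Suresh and Zhang [2] introduced both adversaries for $G(n,p)$. Their omniscient upper bound matches their oblivious lower bound up to logarithmic factors. Chen, Ding, Hua and Tiegel [3] reduced the gap to factors of $\log(1/\varepsilon)$ and asked whether these are necessary, noting that the lower bound uses only an oblivious adversary. For inhomogeneous graphs, [4] estimates the edge density with a worst-case guarantee over a class of models.

For i.i.d. samples, Huber [5] showed that clipping the likelihood ratio gives an optimal robust test. Chen, Gao and Ren [6] built a general estimation theory from robust tests. Vallinayagam, Pensia and Jog [7] compare oblivious and adaptive contamination for simple hypotheses. For arbitrary tasks, Blanc and Valiant [8] prove equivalence at the price of polynomially more samples, and Canonne et al. [9] show that a polynomial price can be necessary for composite hypotheses. In all these settings, corrupting one sample leaves the others intact.

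Statistics that are stable under changes to one vertex also appear in node privacy [10, 11]. The efficient extensions of edge sums there have sensitivity governed by a degree bound. We need sensitivity governed by the *standard deviation* of a vertex's contribution.

We use several known ideas. Our attack assigns edges to endpoints, as in [2], and applies Huber's mixture construction [5]. Our game is in the spirit of Lasry–Lions regularization [12], and we analyze it by Lindeberg replacement. The greedy step adapts the classical comparison between maximal matchings and vertex covers. The passage from tests to estimators follows Le Cam and Birgé [13].

### 1.3. Contributions

1. **Equivalence for testing (Theorem 4.1).** Any two network models either admit a test with error $e^{-L}$ against $k$-omniscient adversaries or are $(Ck,CL)$-confusable. The constant depends only on $r$. For graphs, the test runs in polynomial time.
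2. **A robust sum of edge scores (Theorem 3.2).** Under explicit bounds on the scores at each vertex, it keeps a constant fraction of their signal. Corrupting one vertex moves it by only a constant.
3. **Equivalence for estimation (Theorem 5.1).** In any family of network models, the omniscient minimax error is at most four times the oblivious minimax error at budget $Ck$ and a higher, entropy-dependent confidence level.

The constant $C$ is large, so these results concern rates and say nothing about breakdown points.

## 2. Notation

$\operatorname{ov}$, $\operatorname{TV}$, $\operatorname{aff}$: The overlap $\sum\min(P,Q)$, the distance $1-\operatorname{ov}$, and the affinity $\sum\sqrt{PQ}$.

$M_e$ and $\ell_e$: The mixture $(P_e+Q_e)/2$, and the function with values in $[-1,1]$ such that $P_e=(1-\ell_e)M_e$ and $Q_e=(1+\ell_e)M_e$. We set $\ell_e=0$ where $M_e=0$, and write $\mathbb E_M$ for expectation under $M_e$.

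$\Delta(P_e,Q_e)$: The divergence $\frac12\sum (P_e-Q_e)^2/(P_e+Q_e)=\mathbb E_M\ell_e^2$.

$t_e$, $g_e$, $\bar g_e$: A *level* $t_e\ge0$, the clipped score $g_e=\max(-1,\min(1,t_e\ell_e))$, and $\bar g_e=g_e-\mathbb E_Mg_e$.

$\mu_e$ and $\mu$: The *gain* $\mu_e=\mathbb E_M[\ell_eg_e]=\mathbb E_M\min(t_e\ell_e^2,|\ell_e|)$, and the total gain $\mu=\sum_e\mu_e$.

$\operatorname{load}(v)$: The sum $\sum_{e\ni v}\max(1,t_e)\mu_e$.

$\kappa$, $\lambda$, $C_0$: The constants $\kappa=1/64$, $\lambda=16r$ and $C_0=1024(\lambda+1)$.

Since $\mathbb E_M\ell_e=0$ and $g_e^2\le t_e\ell_eg_e$, we have

$$\mathbb E_M[\ell_e\bar g_e]=\mu_e,\qquad \mathbb E_M\bar g_e^2\le t_e\mu_e. \tag{1}$$

We also use the standard inequalities

$$\operatorname{aff}\ge\max(\operatorname{ov},1-\Delta),\qquad \operatorname{aff}^2\le\operatorname{ov}(2-\operatorname{ov})=1-\operatorname{TV}^2. \tag{2}$$

On product distributions, affinity is multiplicative and overlap is supermultiplicative. In particular, (2) gives $\operatorname{TV}^2\le2\sum_e\Delta(P_e,Q_e)$.

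## 3. Saddle-Point Sum

Clipping each edge does not protect a sum, because one vertex controls many edges. Clipping each vertex total does not suffice either, because one vertex moves the totals of all its neighbors. Instead we let two players remove vertices at a fixed price. One player wants the remaining sum to be large, and the other wants it to be small. Whichever way a corrupted vertex pushes, one of them can remove it.

**Definition 3.1.** *A selection system is a compact convex set $\mathcal K$, with affine functions $S\mapsto S_v\in[0,1]$ and $S\mapsto S_e\in[0,1]$ and a continuous strictly concave function $R$, satisfying the following.*

- (K1) $1-S_e\le\sum_{v\in e}(1-S_v)$.
- (K2) *For each $S$, $v$ and $b\in\{0,1\}$, some $S^{v,b}\in\mathcal K$ has $S^{v,b}_v=b$ and $|R(S^{v,b})-R(S)|\le1$, and agrees with $S$ on all other vertices and on all edges avoiding $v$. Moreover, $S^{v,0}_e=0$ for $e\ni v$.*
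- (K3) *For each $e$, the function $R(S)+S_e^2/8$ is concave.*

One can read $S_v$ and $S_e$ as the probabilities of keeping $v$ and $e$. Lemma A.1 constructs a selection system for every hypergraph, and a semidefinite one for graphs. For $x\in\mathbb R^E$, define

$$\Phi_x(S,T)=\sum_e x_eS_eT_e+R(S)-R(T)+\lambda\sum_v(S_v-T_v),\qquad F(x)=\max_{S\in\mathcal K}\min_{T\in\mathcal K}\Phi_x(S,T).$$

The payoff is strictly concave in $S$ and strictly convex in $T$, so it has a unique saddle point $(S(x),T(x))$.

> **Algorithm 1** Saddle-Point Test
>
> **Require:** Observation $Y$, models $P,Q$, levels $(t_e)$
>
> 1. Draw a fresh sample $\tilde X\sim P$.
> 2. With $x(Y)=(\kappa\bar g_e(Y_e))_e$, compute $F(x(Y))$ and $F(x(\tilde X))$ to additive error $1$.
> 3. **return** $Q$ if $F(x(Y))-F(x(\tilde X))\ge\kappa\mu/2$, and $P$ otherwise.

**Theorem 3.2.** *Let $k\ge1$. Suppose that all levels are at most $\theta$, all loads are at most $4$, and $\mu\ge C_0k$. Then Algorithm 1 has error at most $2\exp(-\mu/(300\theta))$ against $k$-omniscient adversaries. For graphs, it runs in polynomial time.*

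*Proof.* We first separate the two means. For $\alpha\in[-1,1]$, let $X\sim\bigotimes_e(1+\alpha\ell_e)M_e$, and put $x=x(X)$ and $f(\alpha)=\mathbb EF(x)$. The endpoints $\alpha=-1$ and $\alpha=1$ give $P$ and $Q$. By (1),

$$|\mathbb Ex_e|\le\kappa\mu_e,\qquad \mathbb Ex_e^2\le2\kappa^2t_e\mu_e. \tag{3}$$

Hence $\sum_{e\ni v}(|\mathbb Ex_e|+16\,\mathbb Ex_e^2)\le4\kappa+128\kappa^2\le1$ at every vertex. Lemma A.4 then gives $\mathbb E[S_e(x)T_e(x)]\ge3/4$ for every edge.

Let $x^e$ be $x$ with coordinate $e$ replaced by $-\kappa\mathbb E_Mg_e$, and let $X'_e\sim M_e$ be independent of $X$. The product rule and $\mathbb E_M\ell_e=0$ give

$$f'(\alpha)=\sum_e\mathbb E\Big[\ell_e(X_e')\Big(F\big(x^e+\kappa g_e(X'_e)\mathbf 1_e\big)-F(x^e)\Big)\Big].$$

Both the increment $\kappa g_e(X'_e)$ and the difference $x_e-x^e_e$ have absolute value at most $\kappa$. By Lemma A.2, the inner difference therefore equals $\kappa g_e(X'_e)$ times a number that is at least $S_e(x)T_e(x)-16\kappa$. Since $\ell_eg_e\ge0$, the term for $e$ is at least $\kappa\mu_e(3/4-1/4)$. Integrating over $\alpha$ yields

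$$\mathbb E_QF-\mathbb E_PF\ge\kappa\mu. \tag{4}$$

Next we prove concentration. By Lemma A.2, $F$ is $1$-Lipschitz in each coordinate. Under either model, reveal the edges one at a time. The resulting martingale has increments at most $2\kappa\theta$, and by (3) its conditional variances sum to at most $2\kappa^2\theta\mu$. By Freedman's inequality [14], a deviation of $\kappa\mu/8$ in a given direction has probability at most

$$\exp\left(-\frac{(\kappa\mu/8)^2}{2\left(2\kappa^2\theta\mu+\frac13\cdot2\kappa\theta\cdot\kappa\mu/8\right)}\right)\le\exp\left(-\frac{\mu}{300\theta}\right).$$

Finally, Lemma A.3 shows that any corruption of $k$ vertices changes $F$ by at most $(2\lambda+2)k\le\kappa\mu/8$. Outside an event of the claimed probability, the exact statistic is thus at most $3\kappa\mu/8$ under $P$ and at least $5\kappa\mu/8$ under $Q$. The numerical error is at most $2<\kappa\mu/8$, so the answer is correct. The running time follows from Lemma A.1. □

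## 4. Load-Balanced Clipping

It remains to choose the levels. We raise them gradually and stop at each vertex once its load reaches $1$. If the total gain is large, Theorem 3.2 supplies a test. If it is small, the vertices that stopped the process tell an oblivious adversary where to attack. Edges that almost determine the answer by themselves are handled separately, by a vote.

> **Algorithm 2** Load-Balanced Clipping
>
> **Require:** Models $P,Q$, integers $k,L\ge1$
>
> 1. Call $e$ *decisive* if $\operatorname{ov}(P_e,Q_e)\le1/64$. For such $e$, let $b_e=\lfloor\log_2(1/\operatorname{ov}(P_e,Q_e))\rfloor\in[6,\infty]$.
> 2. Give each vertex capacity $L/k$. For each decisive $e$ in turn, let $a_e$ be the minimum of $b_e$ and the remaining capacities of its vertices, and subtract $a_e$ from those capacities.
> 3. **if** $W:=\sum_ea_e\ge16L$, **return** the majority vote in which each decisive $e$ has weight $a_e$ and votes for $Q$ exactly when $Q_e(Y_e)>P_e(Y_e)$.
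> 4. Put $\theta=k/L$. Let $\theta_1<\dots<\theta_J=\theta$ be the doubling sequence whose only term at most $1$ is $\theta_1$. Set all $t_e=0$.
> 5. **for** $j=1,\dots,J$ and each non-decisive $e$ in turn: if every vertex of $e$ has load below $1$, set $t_e=\theta_j$.
> 6. **if** $\mu\ge C_0k$, **return** Algorithm 1 with these levels.
> 7. **return** "confusable".

**Theorem 4.1.** *There is an integer $C$, depending only on $r$, with the following property. For any network models $P,Q$ and integers $k,L\ge1$, Algorithm 2 runs in polynomial time and does one of two things.*

*(a) It returns a test with error at most $e^{-L}$ against $k$-omniscient adversaries. For graphs, this test runs in randomized polynomial time.*

*(b) It returns "confusable", and $P,Q$ are $(Ck,CL)$-confusable.*

*Consequently, the optimal errors against the two types of adversary satisfy*

$$\operatorname{err}_{\rm obl}(k)\le\operatorname{err}_{\rm omn}(k)\le e\,\big(2\operatorname{err}_{\rm obl}(Ck)\big)^{1/C}. \tag{5}$$

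*Proof.* The algorithm uses rational arithmetic and $J=O(1+\log k)$ stages. If it stops at step 3, then (a) follows from Lemma B.1. If it stops at step 6, all loads are at most $4$ by Lemma B.2. Theorem 3.2 then bounds the error by $2e^{-C_0L/300}\le e^{-L}$.

Now suppose that $W<16L$ and $\mu<C_0k$. We describe replacements whose locations and values are independent of $X$. To carry them out, an oblivious adversary corrupts a set of vertices meeting every replaced edge. It redraws all other edges at these vertices from the model, which does not change the law of the output.

*Decisive edges.* Call a vertex *full* if its capacity was exhausted. There are at most $rW/(L/k)\le16rk$ full vertices. Set all decisive edges at these vertices to a fixed symbol. Every other decisive edge has $a_e=b_e$ and overlap at least $2^{-b_e-1}\ge e^{-b_e}$. The decisive edges together therefore have overlap at least $e^{-16L}$.

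*Single edges.* Apply Lemma B.3 independently to each edge with $t_e>0$. This replaces $e$ with probability at most $2\mu_e$. It produces laws $P'_e,Q'_e$ with

$$\Delta(P_e',Q_e')\le\mu_e/t_e,\qquad \operatorname{ov}(P'_e,Q'_e)\ge1/192. \tag{6}$$

When $t_e=0$, put $P'_e=P_e$ and $Q'_e=Q_e$.

*Blocks.* Lemma B.2 partitions the non-decisive edges with $t_e<\theta$ into blocks $E_v$. Each block consists of edges at a vertex $v$ and comes with a number $\pi_v\le1$, where $\sum_v\pi_v\le r\mu$. If $\pi_v<1$, then $t_e\ge1/(2\pi_v)$ on $E_v$, so

$$\sum_{e\in E_v}\Delta(P'_e,Q'_e)\le\sum_{e\in E_v}\frac{t_e\mu_e}{t_e^2}\le4\pi_v^2\operatorname{load}(v)\le16\pi_v^2.$$

The two laws of the block are thus within total variation distance $6\pi_v$. This is trivially true when $\pi_v=1$. Apply Lemma B.4 independently to each block. The block is replaced with probability at most $6\pi_v$, and afterwards it has the same law under both models.

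*Remaining edges.* These have $t_e=\theta$. For $z\in[0,1]$ we have $\max(1-z,1/192)\ge e^{-11z}$. By (2) and (6), these edges have total affinity at least $e^{-11\mu/\theta}$, and hence overlap at least $\frac12e^{-22C_0L}$.

The decisive edges, the blocks and the remaining edges are independent in the output. The total overlap is therefore at least $\frac12e^{-C_1L}$, where $C_1=16+22C_0$.

*Budget.* Each replaced single edge or block costs one vertex. Their number $N$ is a sum of independent Bernoulli variables with mean at most $C_2k$, where $C_2=(2+6r)C_0$. Put $C_3=2C_2+C_1+3$.

If $\theta\le1$, no single edge is replaced, by Lemma B.3. Also every $\pi_v$ equals $1$, so $N\le r\mu\le C_3k$ always. If $\theta>1$, then $k>L$ and

$$\Pr(N>C_3k)\le e^{(e-1)C_2k-C_3k}\le\tfrac18e^{-C_1L}.$$

Let each adversary do nothing when $N>C_3k$, an event that depends only on its own coins. The adversaries now corrupt at most $(16r+C_3)k$ vertices, and their outputs have overlap at least $\frac14e^{-C_1L}$. This proves (b) with $C=16r+C_3$.

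For (5), note that (b) is impossible when $e^{-CL}>2\operatorname{err}_{\rm obl}(Ck)$. Take the largest such integer $L$, or let $L\to\infty$ if the oblivious error is zero. If there is no such $L\ge1$, the right side of (5) is at least $1$. □

## 5. Estimation by Elimination

Let $\mathcal P$ be a family of network models with common edges and alphabets. Let $\operatorname{dist}$ be any pseudometric on $\mathcal P$, such as the distance between the values of a parameter.

Write $\mathcal R_{\rm omn}(k,\beta)$ for the infimum of radii $\delta$ such that some estimator lies within $\delta$ of the true model with probability at least $1-\beta$. The guarantee must hold for all $P\in\mathcal P$ and all $k$-omniscient adversaries. Define $\mathcal R_{\rm obl}$ in the same way, and put

$$\omega(k,L)=\sup\{\operatorname{dist}(P,Q):P,Q\in\mathcal P\text{ are }(k,L)\text{-confusable}\}.$$

A set $\mathcal N\subseteq\mathcal P$ is an *$(L,\beta)$-net* if $|\mathcal N|\le e^L$ and every $P\in\mathcal P$ has some $P_0\in\mathcal N$ with

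$$\sum_x\big(P(x)-e^LP_0(x)\big)_+\le\beta.$$

This inequality holds if $\operatorname{TV}(P,P_0)\le\beta$. By Markov's inequality, it also holds if $\sum_x P(x)^2/P_0(x)\le\beta e^L$.

> **Algorithm 3** Elimination
>
> **Require:** Observation $Y$, an $(L,\beta)$-net $\mathcal N$, budget $k$
>
> 1. For each pair of distinct members of $\mathcal N$, run Algorithm 2 with parameters $k$ and $3L$.
> 2. Whenever it returns a test, apply the test to $Y$ and eliminate the loser.
> 3. **return** a member that was never eliminated, or any member if there is none.

**Theorem 5.1.** *Let $k,L\ge1$ be integers and let $\beta\le1/2$. If $\mathcal P$ has an $(L,\beta)$-net $\mathcal N$, then*

$$\mathcal R_{\rm omn}(k,\beta+e^{-L})\le2\,\omega(Ck,3CL)\le4\,\mathcal R_{\rm obl}(Ck,e^{-4CL}).$$

*Algorithm 3 attains the first bound. For graphs, it takes polynomial time per pair of members of $\mathcal N$.*

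*Proof.* Fix $P$, its net point $P_0$, and an adversary. Let $\varphi(X)$ be the probability that $P_0$ is eliminated when the clean observation is $X$. The adversary's rule is also a valid $k$-omniscient strategy when $X\sim P_0$. Theorem 4.1 and a union bound therefore give $\mathbb E_{P_0}\varphi\le e^Le^{-3L}$. It follows that $\mathbb E_P\varphi\le e^{-L}+\beta$.

Suppose that $P_0$ survives. Then the output $\hat P$ also survives, so no test was run between them. Hence they are equal or $(Ck,3CL)$-confusable. The pair $P,P_0$ is confusable as well, since even without corruption

$$\operatorname{ov}(P,P_0)\ge e^{-L}\sum_x\min\big(P(x),e^LP_0(x)\big)\ge e^{-L}/2.$$

The triangle inequality gives the first bound.

For the second bound, take an estimator with radius $\delta$ and failure probability $e^{-4CL}$. It gives a test with that error between any two models more than $2\delta$ apart. Since $e^{-4CL}<e^{-3CL}/2$, such models are not $(Ck,3CL)$-confusable. □

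For example, consider binary edges with probabilities $p_e=\phi_e(z_e^\top\xi)$. Here $\xi$ ranges over a subset of $\mathbb R^m$, the covariates $z_e$ are arbitrary, and the links $\phi_e$ are monotone. Rounding all the $p_e$ to multiples of $n^{-3}$ is determined by $O(n^5)$ halfspaces, so it has $n^{O(m)}$ outcomes. Choosing one model per outcome gives an $(O(m\log n),1/n)$-net. For bounded $m$, the two adversaries thus yield the same accuracy, up to constant factors in the accuracy, the budget and the exponent of an inverse-polynomial failure probability.

## 6. Results

The table compares known relations between the two adversaries.

| Data | Task | Loss from oblivious to omniscient | Source |
|---|---|---|---|
| i.i.d. samples | Any | Polynomially more samples | [8] |
| $G(n,p)$ | Estimating $p$ | Logarithmic factors in the error | [2, 3] |
| Any two network models | Testing | Constant factors in $k$ and $L$ | Theorem 4.1 |
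| Any family with an $(L,\beta)$-net | Estimation | Constant factors, with oblivious failure probability $e^{-O(L)}$ | Theorem 5.1 |

We give three further results, proved in Appendix C. The first is an explicit rate for regression on a network.

**Corollary 6.1.** *Let $E$ be the edge set of any $d$-regular graph, and let $\rho\in[1/d,1]$ be known. Each $e\in E$ is present independently with probability $\rho/(1+\exp(-z_e^\top\xi))$, where $\xi\in\mathbb R^m$ and $\|\xi\|\le1$. Suppose that for every unit vector $u$, the average over $E$ of $(z_e^\top u)^2$ is at least $1$ and that of $(z_e^\top u)^4$ is at most $K$.*

*There are $c_K,C_K>0$ such that, for $1\le k\le c_Kn$, some estimator satisfies*

$$\|\hat\xi-\xi\|\le C_K\left(\sqrt{\frac{m\log n}{\rho nd}}+\frac{\varepsilon}{\sqrt{\rho d}}\right)$$

*with probability at least $1-2/n$ against $k$-omniscient adversaries. Against $k$-oblivious adversaries, every estimator has error at least $c_K\varepsilon/\sqrt{\rho d}$ with probability at least $2/5$, for some $\xi$.*

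The corruption term is free of logarithms, of the dimension and of the geometry of the underlying graph. The complete graph with $z_e=1$ gives the error bound of [3] without its $\log(1/\varepsilon)$ factors, in the case where $\varepsilon$ is small and $p$ is known up to a constant factor.

The second result places the $(q,\varepsilon)$-omniscient adversary of [1] in the same class. This adversary chooses $B$ after seeing the graph, but must redraw every edge at $B$ independently with probability $q$.

**Proposition 6.2.** *If two models with binary edges are $(k,L)$-confusable, then for every $q$, two $(q,2k/n)$-omniscient adversaries achieve overlap at least $e^{-L}$.*

The third result shows that independence of the edges cannot be dropped.

**Proposition 6.3.** *There are two graph distributions with hidden vertex labels for which $2n^{2/3}$-omniscient adversaries achieve overlap $1-o(1)$, while some test has error $o(1)$ against all $(n/10)$-oblivious adversaries that do not see the labels.*

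## 7. Conclusion

For testing between two networks with independent edges, seeing the graph gains the adversary only constant factors in its budget and in the error exponent. One greedy procedure produces either a robust test or a certificate that an oblivious attack exists. Estimation rates under omniscient corruption can then be bounded by studying oblivious attacks on pairs of models.

Several questions remain. We have not determined the best value of $C$, and our estimator is efficient only when a small net is available. Our hypergraph tests are not efficient. The equivalence also does not cover the $(q,\varepsilon)$-oblivious adversary of [1], since our attack uses more general replacement distributions.

## A. Proofs for the Saddle-Point Sum

**Lemma A.1.** *Every hypergraph has a selection system. Every graph has one for which $F(x)$ can be computed to additive error $1$ in polynomial time, for $x\in[-1,1]^E$.*

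*Proof.* For a hypergraph, let $\mathcal K$ be the set of laws of a random subset $U\subseteq V$. Put $S_v=\Pr(v\in U)$ and $S_e=\Pr(e\subseteq U)$, and let $R$ be the Shannon entropy. Property (K1) is the union bound.

For (K2), take the laws of $U\setminus\{v\}$ and $U\cup\{v\}$. Their entropy is within $\log2$ of that of $U$. In the interior of $\mathcal K$, the second derivative of $R$ in direction $H$ is

$$-\sum_UH(U)^2/S(U)\le-\Big(\sum_U|H(U)|\Big)^2\le-H_e^2.$$

By continuity, this gives (K3).

For a graph, let $\mathcal K$ consist of the positive semidefinite matrices $S$, indexed by $\{0\}\cup V$, such that

$$S_{00}=1,\qquad S_{0v}=S_{vv},\qquad S_{uv}\ge\max(0,S_{uu}+S_{vv}-1)\quad\text{for distinct }u,v\in V.$$

Put $S_v=S_{vv}$, $S_{\{u,v\}}=S_{uv}$ and $R(S)=\log\det(I+S)$. Positive semidefiniteness gives $S_v^2\le S_v$ and $S_{uv}^2\le S_uS_v$, so all entries lie in $[0,1]$. Property (K1) is among the constraints.

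For (K2), write $S$ as the Gram matrix of vectors $s_0,s_1,\dots,s_n$. Replace $s_v$ by $0$ or by $s_0$. Both operations preserve the constraints and leave the submatrix without $v$ unchanged. The determinant of $I+S$ equals its minor without $v$ times the Schur complement $1/((I+S)^{-1})_{vv}$, which lies in $[1,2]$. Thus $R$ changes by at most $\log2$.

For (K3), let $A=I+S$. The second derivative of $R$ in direction $H$ is $-\|A^{-1/2}HA^{-1/2}\|_F^2$. Moreover,

$$H_{uv}^2=\Big((A^{1/2}\mathbf 1_u)^\top(A^{-1/2}HA^{-1/2})(A^{1/2}\mathbf 1_v)\Big)^2\le A_{uu}A_{vv}\|A^{-1/2}HA^{-1/2}\|_F^2.$$

Since $A_{uu}A_{vv}\le4$, the second derivative is at most $-H_{uv}^2/4$.

Finally, $\mathcal K$ is bounded and has a polynomial-time separation oracle. It contains a relative ball of inverse-polynomial radius around the point with $S_v=1/2$ and $S_{uv}=1/4$. The gradients of $\Phi_x$ are polynomially bounded because $(I+S)^{-1}\preceq I$. The ellipsoid method [15] therefore approximates the inner convex minimum, and then the outer concave maximum, in polynomial time. □

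**Lemma A.2.** *Let $x'=x+h\mathbf 1_e$, and let $(S,T)$ and $(S',T')$ be the saddle points for $x$ and $x'$. Then*

$$|F(x')-F(x)|\le|h|,\qquad|F(x')-F(x)-hS_eT_e|\le8h^2,\qquad|S'_eT'_e-S_eT_e|\le8|h|.$$

*The same bounds hold if a fixed affine function of $S$ is added to the payoff.*

*Proof.* Put $a=S_e'-S_e$ and $b=T_e'-T_e$. By (K3) and the optimality of $S$ and $T$,

$$\Phi_x(S',T)\le F(x)-a^2/8,\qquad\Phi_x(S,T')\ge F(x)+b^2/8.$$

Hence $\Phi_x(S,T')-\Phi_x(S',T)\ge(a^2+b^2)/8$. In the same way, $\Phi_{x'}(S',T)-\Phi_{x'}(S,T')\ge(a^2+b^2)/8$. Adding these gives

$$\frac{(|a|+|b|)^2}{8}\le\frac{a^2+b^2}{4}\le h(S_e'T_e-S_eT'_e)\le|h|(|a|+|b|).$$

So $|a|+|b|\le8|h|$, which proves the third bound.

We also have $\Phi_{x'}(S,T')\le F(x')\le\Phi_{x'}(S',T)$, and therefore

$$hS_eT'_e\le F(x')-F(x)\le hS'_eT_e.$$

This proves the first two bounds. An added affine term affects none of these steps. □

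**Lemma A.3.** *If $x$ and $x'$ differ only on edges containing $v$, then $|F(x)-F(x')|\le2\lambda+2$.*

*Proof.* Let $x^0$ be $x$ with the coordinates at $v$ set to zero, and let $S=S(x^0)$. By (K2), every $T$ satisfies

$$\Phi_x(S^{v,0},T)\ge\Phi_{x^0}(S,T)-\lambda-1\ge F(x^0)-\lambda-1.$$

Thus $F(x)\ge F(x^0)-\lambda-1$. Exchanging the players gives $F(x)\le F(x^0)+\lambda+1$. The same bounds hold for $x'$, with the same $x^0$. □

**Lemma A.4.** *Suppose that $x$ has independent coordinates, and that $\sum_{e\ni v}(|\mathbb Ex_e|+16\,\mathbb Ex_e^2)\le1$ for every $v$. Then $\mathbb E[S_e(x)T_e(x)]\ge3/4$ for every $e$.*

*Proof.* Fix $v$. Let $F^v$ be the value of the game with payoff $\Phi_x(S,T)+\lambda(1-S_v)$, in which the maximizer removes $v$ for free. Put $\Psi=F^v-F$. Playing $S(x)$ in the new game shows that

$$\lambda(1-S_v(x))\le\Psi(x).$$

Let $x^0$ be as in Lemma A.3. At $x^0$, replace any strategy $S$ of the new game by $S^{v,1}$ in the original game. By (K2), this loses at most $1$ against every $T$. Hence $\Psi(x^0)\le1$.

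Now pass from $x^0$ to $x$ by inserting the coordinates at $v$ one at a time. Lemma A.2, applied to both games, shows that inserting $x_e$ raises $\Psi$ by at most $\gamma x_e+16x_e^2$. Here $|\gamma|\le1$, and $\gamma$ depends only on the vector before the insertion, so it is independent of $x_e$. Taking expectations gives $\mathbb E\Psi(x)\le2$, and so $\mathbb E[1-S_v(x)]\le2/\lambda$.

The same bound holds for $T_v$, because $\Phi_{-x}(T,S)=-\Phi_x(S,T)$ and $-x$ satisfies the hypothesis. By (K1),

$$\mathbb E[S_eT_e]\ge1-\mathbb E[1-S_e]-\mathbb E[1-T_e]\ge1-4r/\lambda=3/4. \qquad □$$

## B. Proofs for Load-Balanced Clipping

**Lemma B.1.** *If $W\ge16L$, the vote in step 3 has error at most $e^{-L}$ against $k$-omniscient adversaries.*

*Proof.* The adversary controls weight at most $k\cdot L/k\le W/16$. An error therefore requires wrong votes of total weight at least $7W/16$ on the clean data.

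The clean votes are independent. Each is wrong with probability at most $\operatorname{ov}(P_e,Q_e)\le2^{-b_e}$, and is never wrong if $b_e=\infty$. For finite $b_e$, the bounds $a_e\le b_e$ and $b_e\ge6$ give

$$\mathbb E\exp\big(a_e\mathbf 1\{e\text{ is wrong}\}/3\big)\le1+2^{-b_e}e^{b_e/3}a_e/3\le e^{a_e/25}.$$

By Markov's inequality, the error is at most $\exp(-7W/48+W/25)\le e^{-L}$. □

Call a vertex *saturated* if its load reaches $1$ in step 5. If this happens in stage $j$, put $\tau_v=\theta_j$ and $\pi_v=1/\max(1,\tau_v)$.

**Lemma B.2.** *All loads are at most $4$, and $\sum_v\pi_v\le r\mu$, where the sum is over saturated vertices. Each non-decisive edge with $t_e<\theta$ can be assigned to a saturated vertex $v\in e$ such that either $\pi_v=1$ or $t_e\ge1/(2\pi_v)$.*

*Proof.* Loads never decrease, and an edge is raised only while all its vertices have load below $1$. A raise in stage $1$ adds at most $1$ to a load. A later raise doubles $t_e$, so it multiplies the contribution of $e$ by at most $4$ and adds at most $3$. This proves the first claim.

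Every edge at a saturated vertex $v$ has $t_e\le\tau_v$. Hence

$$1\le\operatorname{load}(v)\le\pi_v^{-1}\sum_{e\ni v}\mu_e.$$

Multiplying by $\pi_v$ and summing over $v$ proves the second claim.

If $t_e<\theta$, let $j$ be the first stage in which $e$ was not raised. Assign $e$ to a vertex $v\in e$ that was saturated at that moment, so that $\tau_v\le\theta_j$. If $\pi_v<1$, then $\theta_j>1$. Thus $j\ge2$ and $t_e=\theta_j/2\ge\tau_v/2$. □

**Lemma B.3.** *Let $t_e>0$. Under each model, one can replace $X_e$ by an independent symbol with probability at most $2\mu_e$, using an independent coin, so that the resulting laws satisfy*

$$\Delta(P'_e,Q'_e)\le\mu_e/t_e,\qquad\operatorname{ov}(P'_e,Q'_e)\ge\operatorname{ov}(P_e,Q_e)/3.$$

*If $t_e\le1$, no replacement is made.*

*Proof.* We drop the subscript $e$ except on $\mu_e$. Put $s=\ell-\bar g/t$ and $\eta=\mathbb E_M|s|$. The function $s$ is the centering of $\ell-g/t$, and

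$$|\ell-g/t|\le|\ell|\,\mathbf 1\{t|\ell|>1\}\le\ell g.$$

Hence $\mathbb E_Ms=0$ and $\eta\le2\mu_e\le2$. If $t\le1$, then $s=0$. Define

$$P'=\frac{P+2s_+M}{1+\eta},\qquad Q'=\frac{Q+2s_-M}{1+\eta}.$$

The measures $2s_\pm M$ both have mass $\eta$. So $P'$ and $Q'$ are obtained by replacement with probability $\eta/(1+\eta)$, and their overlap is at least $\operatorname{ov}(P,Q)/3$. Finally,

$$Q'-P'=\frac{2\bar gM}{t(1+\eta)},\qquad P'+Q'\ge\frac{2M}{1+\eta}.$$

By (1), $\Delta(P',Q')\le\mathbb E_M\bar g^2/t^2\le\mu_e/t$. □

**Lemma B.4.** *Let two distributions $A,A'$ have total variation distance $\delta$. Independent replacement with probability $\delta/(1+\delta)$ can turn both into the same distribution.*

*Proof.* Assume $\delta>0$. Under $A$, draw the replacement from $(A'-A)_+/\delta$. Under $A'$, draw it from $(A-A')_+/\delta$. Both results equal $\max(A,A')/(1+\delta)$. □

## C. Proofs for Section 6

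*Proof of Corollary 6.1.* All implicit constants depend only on $K$. Take distinct $\xi,\xi'$ in the unit ball, and put

$$\delta=\|\xi-\xi'\|,\qquad u=(\xi-\xi')/\delta,\qquad s=\delta\sqrt{\rho d}.$$

By the Paley–Zygmund inequality, at least a $1/(4K)$ fraction of the edges have $(z_e^\top u)^2\ge1/2$. By Markov's inequality, at least a $1/(8K)$ fraction also have $|z_e^\top u|$, $|z_e^\top\xi|$ and $|z_e^\top\xi'|$ at most $(24K^2)^{1/4}$. Call these edges *good*.

On a good edge, the two probabilities are of order $\rho$, are bounded away from $1$, and differ by order $\rho\delta$. Hence $|\ell_e|\lesssim\delta$ and $\mathbb E_M\ell_e^2\asymp\rho\delta^2$.

Give the good edges level $\theta=c/\max(s,s^2)$, for a small constant $c$, and give all other edges level $0$. Since $s\ge\delta$, no score is clipped. Every load is at most a constant times $\max(1,\theta)\theta s^2\le c$, so it is at most $4$. Furthermore,

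$$\mu\asymp n\min(s,1),\qquad\mu/\theta\asymp ns^2.$$

By Section 5, the family has an $(L,1/n)$-net with $\log n\le L\lesssim m\log n$. Suppose that $\varepsilon$ is small and that $s$ exceeds a large multiple of $\varepsilon+\sqrt{L/n}$. Then Theorem 3.2 gives a test with error below $e^{-3CL}/2$ against budget $Ck$, so the pair is not $(Ck,3CL)$-confusable. Thus

$$\omega(Ck,3CL)\lesssim\big(\varepsilon+\sqrt{L/n}\big)/\sqrt{\rho d},$$

and Theorem 5.1 gives the upper bound.

For the lower bound, compare $\xi=0$ with $\xi'=\delta u$, for a unit vector $u$. The two probabilities of $e$ differ by at most $\rho\delta|z_e^\top u|/4$, and one of them is $\rho/2$. Hence $\Delta(P_e,Q_e)\le\rho\delta^2(z_e^\top u)^2/8$, and these divergences sum to $O(ns^2)$.

Assign each edge to one endpoint, and apply Lemma B.4 to each vertex's block. By Cauchy–Schwarz, the expected number of replaced blocks is at most $\sqrt{2n\sum_e\Delta(P_e,Q_e)}=O(ns)$. Choose $s$ to be a small multiple of $\varepsilon$, so that this expectation is at most $k/10$. Each adversary gives up if it would exceed its budget, which has probability at most $1/10$. The outputs have overlap at least $4/5$. So every estimator errs by at least $\delta/2$ with probability at least $2/5$ under one of the two models. □

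*Proof of Proposition 6.2.* Couple the two attacks $(X,B,Y)$ and $(X',B',Y')$ so that $Y=Y'$ with probability at least $e^{-L}$. On this event, $X$ and $X'$ agree on all edges avoiding $B\cup B'$.

Each new adversary sees its own graph and samples the rest of the coupling from the conditional law. It then redraws the edges at $B\cup B'$ with probability $q$. Coupling the redrawn edges makes the outputs equal on the same event. □

*Proof of Proposition 6.3.* Put $\gamma=n^{-1/3}$. Give the vertices independent binary labels, with mean $1/2$ under $P$ and $1/2+\gamma$ under $Q$. Join two vertices exactly when their labels agree.

Under $P$, an omniscient adversary picks one of the two consistent labelings uniformly. It changes each label $0$ to $1$ with probability $2\gamma$ and rewires the changed vertices. This produces $Q$, and it changes at most $2\gamma n$ vertices with probability $1-o(1)$.

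Now fix an $(n/10)$-oblivious adversary, and put $H=V\setminus B$. By Hoeffding's inequality and a union bound, two events hold with probability $1-o(1)$. First, both label classes of $H$ have at least $0.4n$ vertices. Second, for each $b\in B$, the neighborhood of $b$ in $H$ differs from each label class in at least $0.4n$ vertices.

Let $U$ be a largest vertex set that induces a disjoint union of at most two cliques. Since $|U|\ge|H|$, we have $|H\setminus U|\le n/10$, so $U\cap H$ contains both labels. If some $b\in B$ belonged to $U$, its neighborhood would agree with a label class on all of $U\cap H$. This contradicts the second event. Hence $U=H$.

The test answers $Q$ if the larger clique contains at least a $1/2+\gamma/2$ fraction of $U$. Its error is $o(1)$, because $\gamma\sqrt n\to\infty$. □
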